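# Overconfidence Along an Unobservable Direction: A Small-Noise Law for Conventional and Recalibrated Extended Kalman Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariance recalibration reduces the overconfidence of a nonlinear Kalman filter by approximating the measurement a second time, at the updated state. We ask whether it stops the filter from gaining information about a coordinate that cannot be observed, such as the global heading in localization. We answer this for the extended Kalman filter (EKF) near an equilibrium of a smooth system with one unobservable coordinate, stable observable dynamics, steady-state initialization, and nondegenerate Gaussian noise of size $\sigma\to0$. After $t/\sigma$ steps, the optimal error in that coordinate has asymptotic variance $\sigma qt$. We prove that, without back-out, the filter reports the variance $\sigma p(t)$, where $\dot p=q-ap^2/(1-bp^2)$, while its actual error is asymptotically normal with variance $\sigma(2qt-p(t))$. Recalibration changes only the explicit constants $a$ and $b$. It can delay overconfidence by an arbitrarily large factor, but it does not remove it when the linearized dynamics are invertible, and it can create it where the conventional EKF has none. In an explicit example, the trace-based back-out step raises the error from order $\sqrt\sigma$ to order one. Finally, a look-ahead form of recalibration, which needs no knowledge of the symmetry, attains the optimal error and reports it correctly in this limit.

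## 1 Introduction

The Kalman filter returns a state estimate together with a covariance matrix. For linear Gaussian systems, this matrix is the actual error covariance. The extended Kalman filter (EKF) applies the same equations to a local linearization, and its covariance is often too small.

Jiang, Shi, and Moura [1] proposed a general remedy. Their "recalibrate" step keeps the gain and the state update, but computes the covariance from a new approximation at the updated state. Their "back out" step withdraws the update if the covariance trace has increased. They show that the recalibrated covariance is unbiased when the predicted covariance is unbiased and the two approximations have independent, zero-mean errors. Later work treats covariance compensation [2], ensemble filters [3], and multi-center approximations with a normalized back-out test [4]. The guarantees in [1,4] concern a single update.

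One motivation cited in [1] is the long-run overconfidence of simultaneous localization and mapping (SLAM). There, rotating the whole configuration changes no measurement, and yet the EKF gains information about that rotation. Julier and Uhlmann [5] gave a stationary counterexample and observed that, for a moving vehicle, the effect appears only after hundreds of updates. The role of heading uncertainty was studied in [6,7]. Huang, Mourikis, and Roumeliotis [8] traced the effect to an excess rank of the filter's observability matrix. Several filters restore the correct rank [8–11], and [12] identifies the steps at which it is lost. These results explain why false information appears and how to exclude it. To the best of our knowledge, they give no limit law for how much accumulates under persistent process noise, or for the error that it causes.

It is therefore natural to ask: **does recalibration stop a filter from learning what cannot be learned?** A rank condition cannot compare two filters that both violate it, so we answer by deriving the missing limit law. All results concern first-order filters in the small-noise limit, under Assumptions 1 and 2 below. Our contributions are as follows.

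- We determine both the reported variance and the actual error distribution along the unobservable coordinate, for the conventional and the recalibrated EKF. The two variances lie at equal distances on either side of the optimal one.
- We quantify the effect of recalibration. Depending on the system, it can postpone overconfidence by any factor or be its only cause.
- We show that the normalized back-out test is asymptotically inactive, whereas the trace test can make the estimate circle the unobservable orbit at a steady speed.
- We give a look-ahead recalibration that is asymptotically optimal and correctly calibrated along the unobservable coordinate.

Section 2 states and proves the general results. Section 3 solves three systems explicitly, and Section 4 concludes. Two supporting lemmas are proved in the appendices.

## 2 Method

### 2.1 General formulation of systems with an unobservable coordinate

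Consider the system

$$
x_{k+1}=f(x_k,\sigma w_k),\qquad z_k=h(x_k)+\sigma v_k,\qquad k\ge0, \tag{1}
$$

where $x_k\in\mathbb R^n$ with $n\ge2$, $w_k\sim\mathcal N(0,I_n)$, and $v_k\sim\mathcal N(0,R)$ with $R\succ0$. The noises and $x_0$ are independent.

**Assumption 1.** The maps $f$ and $h$ are smooth near an equilibrium $x_*=f(x_*,0)$. There is a smooth local chart $\phi=(y,\theta)\in\mathbb R^{n-1}\times\mathbb R$, with $\phi(x_*)=0$, in which

$$
\phi(f(x,w))=\big(f_y(y,w),\ \theta+f_\theta(y,w)\big),\qquad h(x)=\bar h(y). \tag{2}
$$

With all derivatives taken at zero, $F=\partial_yf_y$ has spectral radius less than one, the pair formed by $F$ and $H=D\bar h$ is observable, and $B=\partial_w(f_y,f_\theta)$ is invertible.

Thus a shift of $\theta$ is a symmetry of the whole model, including its noise. The filters work in the coordinates $x$ and do not use $\phi$.

We take $\bar h(0)=0$. Replacing $\theta$ by $\theta+\partial_yf_\theta(0,0)(I-F)^{-1}y$, we also arrange that $\partial_yf_\theta(0,0)=0$. Let $Q=BB^\top$ have blocks $Q_y,Q_{y\theta},Q_\theta$. The steady-state Kalman filter of the linearized $y$-system is given by

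$$
\begin{gathered}
A=F(A-GSG^\top)F^\top+Q_y,\qquad S=HAH^\top+R,\qquad G=AH^\top S^{-1},\\
\Phi=F(I-GH),\qquad J=H^\top S^{-1}H .
\end{gathered} \tag{3}
$$

Here $A\succ0$, and $\Phi$ has spectral radius less than one. Define

$$
\bar c=(I-\Phi)^{-1}Q_{y\theta},\qquad
\bar K=\begin{bmatrix}A\\ \bar c^\top\end{bmatrix}H^\top S^{-1},\qquad
q=Q_\theta-\bar c^\top J\bar c . \tag{4}
$$

**Assumption 2.** The initial state is $x_0\sim\mathcal N(x_*,\sigma^2\Pi)$ with $\Pi\succ0$, and the filter starts from this mean and covariance. For some constant $s$,

$$
D\phi(x_*)\,\Pi\,D\phi(x_*)^\top=\begin{bmatrix}A&\bar c\\ \bar c^\top&s\end{bmatrix}.
$$

In the linearized model, the first two blocks then stay constant, and the conditional variance of $\theta_k$ is $\sigma^2(s+kq)$. This is at least the variance $\sigma^2k(Q_\theta-Q_{y\theta}^\top Q_y^{-1}Q_{y\theta})$ that would remain if $x_0$ and the entire $y$-path were known. Hence $q>0$.

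### 2.2 The conventional, recalibrated, and look-ahead updates

Write $\hat x_k=\hat x_{k|k-1}$ and $P_k=P_{k|k-1}$, and mark updated quantities with $+$. The three filters share the gain, state update, and prediction:

$$
\begin{gathered}
K_k=P_kDh(\hat x_k)^\top\big[Dh(\hat x_k)P_kDh(\hat x_k)^\top+\sigma^2R\big]^{-1},\qquad
\hat x_k^+=\hat x_k+K_k\big(z_k-h(\hat x_k)\big),\\
\hat x_{k+1}=f(\hat x_k^+,0),\qquad
P_{k+1}=(\partial_xf)P_k^+(\partial_xf)^\top+\sigma^2(\partial_wf)(\partial_wf)^\top .
\end{gathered}
$$

The derivatives of $f$ are evaluated at $(\hat x_k^+,0)$. The covariance updates have the common form

$$
\begin{gathered}
P_k^+=M_kP_kM_k^\top+\sigma^2K_kRK_k^\top,\\
M_k=I-K_kDh(\hat x_k)-L_k\big[Dg(\hat x_k^+)-Dg(\hat x_k)\big],
\end{gathered} \tag{5}
$$

with the following choices.

- **(C) Conventional:** $g=h$ and $L_k=0$.
- **(R) Recalibrated:** $g=h$ and $L_k=K_k$. Then $M_k=I-K_kDh(\hat x_k^+)$, which is the recalibrated EKF of [1].
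- **(L) Look-ahead:** $g=(h,\ h\circ f_0,\ \dots,\ h\circ f_0^{\,n-2})$, where $f_0=f(\cdot,0)$, and $L_k=P_kO_k^\top(O_kP_kO_k^\top)^\dagger$, where $O_k=Dg(\hat x_k)$.

Here $\dagger$ is the Moore–Penrose inverse. Rule (L) recalibrates $n-1$ predicted outputs and weights the change in their Jacobian by their noise-free gain. It uses no future measurements. No update is withdrawn until Section 2.5.

We express the predicted estimate and covariance in the chart by

$$
\phi(\hat x_k)=(\hat y_k,\hat\theta_k),\qquad
\mathsf P_k:=D\phi(\hat x_k)P_kD\phi(\hat x_k)^\top=
\begin{bmatrix}\sigma^2A_k&\sigma^2c_k\\ \sigma^2c_k^\top&\sigma p_k\end{bmatrix}. \tag{6}
$$

So $\sigma p_k$ is the variance that the filter reports for $\theta_k$.

### 2.3 The limit law for the reported and actual variance

Let $U=D\phi(x_*)^{-1}$, and let $e_n$ be the last coordinate vector. Define the $(n-1)\times n$ matrix $\Gamma$ and the Gramian $W$ by

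$$
\Gamma d=D^2y(x_*)[Ue_n,Ud],\qquad W=J+\Phi^\top W\Phi .
$$

The matrix $\Gamma$ measures how the unobservable direction turns when the estimate moves. Observability gives $W\succ0$. Set

$$
\Lambda=0\ \text{ for (C)},\qquad \Lambda=GH\ \text{ for (R)},\qquad \Lambda=I\ \text{ for (L)},
$$

and define

$$
\Xi=F(I-\Lambda)\Gamma,\qquad
a=\operatorname{tr}\big(W\,\Xi\bar KS\bar K^\top\Xi^\top\big),\qquad
b=e_n^\top\Xi^\top W\,\Xi e_n . \tag{7}
$$

Let $p$ solve

$$
\dot p=q-\frac{ap^2}{1-bp^2},\qquad p(0)=0. \tag{8}
$$

If $a=0$, then $p(t)=qt$. If $a>0$, then $p$ increases to a ceiling $p_\infty$ with $bp_\infty^2<1$, and separation of variables gives

$$
p_\infty=\sqrt{\frac{q}{a+bq}},\qquad
(a+bq)\,t=b\,p(t)+\frac{ap_\infty}{q}\operatorname{artanh}\frac{p(t)}{p_\infty}. \tag{9}
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and use rule (C), (R), or (L). Fix $T>0$. If $a=0$, assume also that $bq^2T^2<1$. As $\sigma\to0$:*

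1. *$\max_{k\le T/\sigma}|p_k-p(\sigma k)|\to0$ in probability.*
2. *For $0<t\le T$ and $k=\lfloor t/\sigma\rfloor$,*
$$
\sigma^{-1/2}(\theta_k-\hat\theta_k)\ \Rightarrow\ \mathcal N\big(0,\ 2qt-p(t)\big).
$$
3. *For the same $k$, every estimator $\tilde\theta$ based on $z_0,\dots,z_{k-1}$, and every $r>0$,*
$$
\limsup_{\sigma\to0}\ \mathbb P\big(|\theta_k-\tilde\theta|\le r\sqrt\sigma\big)\le\mathbb P\big(|\mathcal N(0,qt)|\le r\big).
$$

**Proof.** The filters commute with affine changes of $x$, so we take $x_*=0$ and $D\phi(0)=I$. Let $N=\lfloor T/\sigma\rfloor$ and $\ell=\log(1/\sigma)$. Fix $\bar p>p(T)$ with $b\bar p^2<1$. Constants $C$ and those in $O(\cdot)$ are deterministic and uniform in $k$ and small $\sigma$. The notation $\tilde O(\cdot)$ allows an additional fixed power of $\ell$.

*Step 1: reduction to linear data.* By Lemma 5 in Appendix A, we may assume that the nonlinear filter receives data from the linear model

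$$
(y_{k+1},\theta_{k+1})=(Fy_k,\theta_k)+\sigma Bw_k,\quad z_k=Hy_k+\sigma v_k,\quad (y_0,\theta_0)\sim\mathcal N(0,\sigma^2\Pi). \tag{10}
$$

Let $\mathcal F_k$ be generated by $z_0,\dots,z_k$. The conditional mean $(\sigma m_k,\mu_k)$ of $(y_k,\theta_k)$ given $\mathcal F_{k-1}$ starts at zero and satisfies

$$
\nu_k=z_k/\sigma-Hm_k,\qquad m_{k+1}=F(m_k+G\nu_k),\qquad \mu_{k+1}=\mu_k+\sigma\bar c^\top H^\top S^{-1}\nu_k .
$$

Both $\nu_k\sim\mathcal N(0,S)$ and $\theta_k-\mu_k\sim\mathcal N(0,\sigma^2(s+kq))$ are independent of $\mathcal F_{k-1}$. A centered interval has the largest normal probability among intervals of its length, which proves part 3.

*Step 2: one filter step.* Put

$$
\begin{gathered}
u_k=c_k-\bar c,\qquad \zeta_k=1+|u_k|,\qquad \varepsilon_k=\sigma\zeta_k^2,\qquad \xi_k=u_k^\top H^\top S^{-1}\nu_k,\\
\Delta_k=\hat y_k/\sigma-m_k,\qquad r_k=|A_k-A|+|\Delta_k| .
\end{gathered}
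$$

For a constant $\eta\in(0,1/10]$ chosen in Step 3, call the index $k$ *regular* if

$$
\zeta_k\le\sigma^{\eta-1/2},\quad r_k\le\sigma^{3\eta/2},\quad |\hat\theta_k|\le\sigma^{1/3},\quad p_k\le\bar p,\quad \max_{j<k}|\nu_j|\le\ell . \tag{11}
$$

This event belongs to $\mathcal F_{k-1}$ and implies $\varepsilon_k\le\sigma^{2\eta}$. Also $p_k\ge0$, because (5) is positive semidefinite. Lemma 6 in Appendix B shows that, if $k$ is regular and $|\nu_k|\le\ell$, then

$$
A_{k+1}-A=\Phi(A_k-A)\Phi^\top+O(|A_k-A|^2)+\tilde O(\varepsilon_k), \tag{12}
$$

$$
\Delta_{k+1}=\Phi\Delta_k+\tilde O(|A_k-A|+\varepsilon_k), \tag{13}
$$

$$
u_{k+1}=\Phi u_k+p_k\,\Xi(\bar K\nu_k+e_n\xi_k)+O(\sigma^\eta\zeta_k), \tag{14}
$$

$$
p_{k+1}=p_k+\sigma\big[q-2\bar c^\top Ju_k-u_k^\top Ju_k+\beta_k\nu_k+O(\sigma^\eta\zeta_k^2)\big], \tag{15}
$$

$$
\hat\theta_{k+1}-\mu_{k+1}=\hat\theta_k-\mu_k+\sigma\xi_k+\sigma\,\tilde O(\zeta_kr_k+\varepsilon_k). \tag{16}
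$$

Here $\beta_k=O(\zeta_k^2)$ is an $\mathcal F_{k-1}$-measurable row vector.

Let $\tau$ be the smaller of $N$ and the first index that is not regular. The event $\mathcal E=\{\max_{k\le N}|\nu_k|\le\ell\}$ has probability tending to one. Steps 3–5 show that $\tau$ is itself regular with probability tending to one, which forces $\tau=N$.

*Step 3: a moment bound.* Let $W_1=I+\Phi^\top W_1\Phi$, and define the norm $\|u\|^2=u^\top(W+\delta W_1)u$. Since $b\bar p^2<1$, we can choose $\delta>0$ with $\bar p^2\|\Xi e_n\|^2\le1$. Consider the part of (14) that is linear in $u$,

$$
\mathcal M(p,\nu)u=\Phi u+p\,\Xi e_n\,(u^\top H^\top S^{-1}\nu).
$$

For $0\le p\le\bar p$ and $\nu\sim\mathcal N(0,S)$,

$$
\mathbb E\|\mathcal M(p,\nu)u\|^2=\|u\|^2-\delta|u|^2-\big(1-p^2\|\Xi e_n\|^2\big)u^\top Ju\le\|u\|^2-\delta|u|^2 .
$$

By continuity in the exponent and compactness of $\{\|u\|=1\}\times[0,\bar p]$, there are $\gamma\in(2,4]$ and $\rho<1$ such that

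$$
\mathbb E\|\mathcal M(p,\nu)u\|^\gamma\le\rho^\gamma\|u\|^\gamma
$$

for all $u$ and all $p\in[0,\bar p]$. Now fix $\eta$ so that $\gamma(1/2-\eta)>1$.

Let $X_0=0$ and $X_{k+1}=\|u_{k+1}\|\,\mathbf 1\{k<\tau,\ |\nu_k|\le\ell\}$. Since $\|u_k\|\mathbf 1\{k<\tau\}\le X_k$, equation (14) and Minkowski's inequality give

$$
\|X_{k+1}\|_{L^\gamma}\le(\rho+C\sigma^\eta)\|X_k\|_{L^\gamma}+C .
$$

Hence $\sup_k\mathbb EX_k^\gamma\le C$. On $\mathcal E$, we have $X_k=\|u_k\|$ for all $k\le\tau$. Markov's inequality and a union bound give

$$
\sup_k\mathbb E\big[\zeta_k^\gamma\mathbf 1\{k<\tau\}\big]\le C,\qquad
\sigma\sum_{k\le\tau}\zeta_k^2=O_{\mathbb P}(1),\qquad
\mathbb P\Big(\max_{k\le\tau}\zeta_k>\sigma^{\eta-1/2}\Big)\to0 . \tag{17}
$$

*Step 4: the state estimate.* Use norms in which $\Phi$ and $Y\mapsto\Phi Y\Phi^\top$ are strict contractions. The quadratic term of (12) is absorbed by (11). Since $r_0=0$, equations (12) and (13) give, on $\mathcal E$ and for some $\lambda<1$,

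$$
r_k\le\tilde O(1)\sum_{j<k}\lambda^{k-j}\varepsilon_j\qquad(k\le\tau).
$$

Thus $r_\tau=\tilde O(\sigma^{2\eta})\le\sigma^{3\eta/2}$ for small $\sigma$. By (17), $\sum_{k<\tau}(r_k+\varepsilon_k)=\tilde O(1)\,O_{\mathbb P}(1)$. The remainders in (16) therefore sum in absolute value to $\tilde O(\sigma^{1/2+\eta})\,O_{\mathbb P}(1)$. Uniformly for $k\le\tau$,

$$
\hat\theta_k-\mu_k=\sigma\sum_{j<k}\xi_j+o_{\mathbb P}(\sqrt\sigma). \tag{18}
$$

The $\xi_j$ are martingale differences with conditional variance $u_j^\top Ju_j$. Doob's inequality, applied to this sum and to $\mu_k$, gives $\max_{k\le\tau}|\hat\theta_k|=O_{\mathbb P}(\sqrt\sigma)$.

*Step 5: averaging.* Call a sequence $Y_j$ *negligible* if $\sigma\max_{k\le\tau}|\sum_{j<k}Y_j|\to0$ in probability. Let $\chi$ be any Lipschitz function on $[0,\bar p]$. Sequences of the following three kinds, defined for $j<\tau$, are negligible.

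- (N1) Sequences with $Y_j=\tilde O(\sigma^\eta\zeta_j^2)$ on $\mathcal E$. This follows from (17).
- (N2) Martingale differences with $|Y_j|\le C\zeta_j^2(1+|\nu_j|^2)$. Since $1<\gamma/2\le2$, the Burkholder and Doob inequalities and (17) bound the moment of order $\gamma/2$ of the scaled maximum by $CN\sigma^{\gamma/2}\to0$.
- (N3) Sequences $Y_j=\chi(p_j)[V(u_{j+1})-V(u_j)]$, where $V$ is a polynomial of degree at most two. Sum by parts. The scaled boundary terms vanish by (17). The other terms are of kind (N1), because (15) gives $p_j-p_{j-1}=\tilde O(\sigma^{2\eta})$ on $\mathcal E$.

First take $V$ linear. By (14), $\chi(p_j)(\Phi-I)u_j$ is a sum of sequences of these three kinds. Since $\Phi-I$ is invertible, $\chi(p_j)u_j$ is negligible for every Lipschitz $\chi$.

Next take $V(u)=u^\top Wu$. We have $\mathbb E[\nu_j\xi_j\mid\mathcal F_{j-1}]=Hu_j$. Up to terms of kinds (N1) and (N2), equation (14) shows that $V(u_{j+1})-V(u_j)$ equals

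$$
-(1-bp_j^2)\,u_j^\top Ju_j+ap_j^2+2p_j^2\,e_n^\top\Xi^\top W\,\Xi\bar KHu_j .
$$

Multiply by $\chi(p_j)=1/(1-bp_j^2)$. The last term is negligible by the linear case, so

$$
u_j^\top Ju_j-\frac{ap_j^2}{1-bp_j^2}\quad\text{is negligible.} \tag{19}
$$

Summing (15), with $p_0=\sigma s$, now yields

$$
p_k=\sigma\sum_{j<k}\Big(q-\frac{ap_j^2}{1-bp_j^2}\Big)+o_{\mathbb P}(1)
$$

uniformly for $k\le\tau$. The right side of (8) is Lipschitz on $[0,\bar p]$. The discrete Gronwall inequality gives $\max_{k\le\tau}|p_k-p(\sigma k)|\to0$ in probability. In particular, $p_\tau<\bar p$ with probability tending to one. All conditions in (11) have now been verified at $\tau$, so $\mathbb P(\tau=N)\to1$. This proves part 1.

*Step 6: the actual error.* We use the martingale central limit theorem [13, Section 3.2]. If the summed conditional variances of a martingale difference array converge in probability to a constant $v$, and its summed absolute moments of some order above two tend to zero, then its sum converges in law to $\mathcal N(0,v)$.

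Apply this to $\sqrt\sigma\,\xi_j\mathbf 1\{j<\tau\}$ for $j<k=\lfloor t/\sigma\rfloor$. By (19) and part 1, the conditional variances sum in the limit to

$$
\int_0^t\frac{ap^2}{1-bp^2}\,dt'=qt-p(t).
$$

By (17), the moments of order $\gamma$ sum to $O(\sigma^{\gamma/2-1})$. Hence (18) gives $\sigma^{-1/2}(\hat\theta_k-\mu_k)\Rightarrow\mathcal N(0,qt-p(t))$. This variable is $\mathcal F_{k-1}$-measurable. It is therefore independent of $\sigma^{-1/2}(\theta_k-\mu_k)$, which converges to $\mathcal N(0,qt)$. Subtracting proves part 2. ∎

Theorem 1 has a simple reading. Each update turns the unobservable direction slightly and leaves a false cross-covariance $u_k$ in the filter. The filter then corrects $\hat\theta$ using innovations that do not justify the correction. It subtracts the variance of these corrections from its report, while the same variance is added to its error. When $a>0$, the ratio of actual to reported variance is $2qt/p(t)-1$, which grows asymptotically linearly in $t$.

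There is no conflict with the unbiasedness theorem of [1]. The error $u_k$ is stored in the predicted covariance, and both approximations use that covariance. Their errors therefore share a common part, contrary to the independence assumed there.

### 2.4 The effect of recalibration

We use subscripts C and R to distinguish the two rules.

**Corollary 2.** *Under Assumptions 1 and 2:*

1. *If $F$ is invertible, then $a_{\rm R}>0\iff a_{\rm C}>0\iff\Gamma\bar K\ne0$.*
2. *If $GH=\kappa I$ for a scalar $\kappa$, as always holds for $n=2$, then*
$$
p_{\rm R}(t)=\frac{p_{\rm C}((1-\kappa)t)}{1-\kappa}.
$$
3. *For rule (L), $a=b=0$. For every $t>0$, its limiting reported and actual variances both equal the optimal value $qt$.*

**Proof.** Since $W\succ0$ and $S\succ0$, we have $a>0$ exactly when $F(I-\Lambda)\Gamma\bar K\ne0$. The matrix $I-GH$ is invertible because $(I-GH)A=(A^{-1}+H^\top R^{-1}H)^{-1}$. This proves part 1. In part 2, the same identity gives $\kappa<1$, and $(a_{\rm R},b_{\rm R})=(1-\kappa)^2(a_{\rm C},b_{\rm C})$. Substitution in (8) proves the formula. In part 3, $\Xi=0$, so Theorem 1 applies for every $T$. ∎

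Thus rule (R) removes only the part $GH$ of each newly created false cross-covariance. Rule (L) removes all of it to leading order.

### 2.5 The back-out step

A back-out replaces $(\hat x_k^+,P_k^+)$ by $(\hat x_k,P_k)$. The *trace test* of [1] triggers it when $\operatorname{tr}P_k^+>\operatorname{tr}P_k$. The *normalized test* of [4], introduced there to remove the dependence on units, triggers it when $\operatorname{tr}(P_k^{-1}P_k^+)>n$.

**Theorem 3.** *Under the hypotheses of Theorem 1, use rule (R) with the normalized test. With probability tending to one, no back-out occurs for $k\le T/\sigma$. Hence Theorem 1 also holds for this filter.*

**Proof.** It suffices to evaluate the test along the filter without back-out. With probability tending to one, every $k\le N$ is regular and has $|\nu_k|\le\ell$. Define

$$
H_k=D\bar h(\hat y_k),\quad S_k=H_kA_kH_k^\top+R,\quad H^+=Dh(\hat x_k^+),\quad S^+=\sigma^{-2}H^+P_kH^{+\top}+R .
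$$

Expanding (5) gives

$$
\operatorname{tr}(P_k^{-1}P_k^+)-n=\operatorname{tr}\big(S_k^{-1}H_kA_kH_k^\top S_k^{-1}S^+\big)-2\operatorname{tr}(H^+K_k).
$$

Appendix B shows that $H^+D\phi(\hat x_k)^{-1}=[H_k,0]+\tilde O(\sigma\zeta_k)$ and $D\phi(\hat x_k)K_k=O(\zeta_k)$. Together with (6), this gives

$$
S^+=S_k+\tilde O(\varepsilon_k),\qquad H^+K_k=H_kA_kH_k^\top S_k^{-1}+\tilde O(\varepsilon_k).
$$

The tested difference therefore converges, uniformly in $k$, to $-\operatorname{tr}(HAH^\top S^{-1})<0$. ∎

Section 3.3 shows that the trace test has no such guarantee.

### 2.6 Relationship to observability-constrained and invariant filters

The principle that a filter should respect the unobservable direction as its estimate moves is well established. It underlies observability-constrained filters [8], invariant filters [9,10], and the affine EKF [11]. The closest precedent for rule (L) is the subspace alignment of Tian, He, and Hao [12], which repairs the misalignment caused by an update. These methods are designed from a known symmetry or unobservable subspace. Rule (L) follows the same principle to first order, using only Jacobians of $f$ and $h$. Its cost is two evaluations of $Dg$ and a pseudoinverse per step.

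What Theorem 1 adds to this literature is the size of the loss when the principle is violated, together with the distribution of the actual error. The device in Step 5 is the Poisson-equation method of stochastic approximation [14].

## 3 Results

We now apply the theory to three systems, each initialized as in Assumption 2. The results are analytical.

### 3.1 Beacon-relative localization: recalibration delays overconfidence

A planar vehicle with position $\mathbf r$ and heading $\theta$ holds station at distance $\varrho$ from a beacon at the origin. The filter state is $x=(\mathbf r,\theta)$. Let $\Omega$ be the quarter-turn matrix, and let $y=e^{-\theta\Omega}\mathbf r-\varrho e_1$ be the body-frame position error. With $0<\alpha<1$ and $R=R_0I$, take

$$
y_{k+1}=\alpha y_k+\sigma(w_{k,1},w_{k,2}),\qquad
\theta_{k+1}=\theta_k+\sigma\sqrt q\,w_{k,3},\qquad
z_k=y_k+\sigma v_k .
$$

Here $\bar c=0$, $S=S_0I$, $G=\kappa I$ with $1-\kappa=R_0/S_0$, and $W=W_0I$ with $W_0^{-1}=S_0(1-\alpha^2(1-\kappa)^2)$. Differentiating $y$ twice gives $\Gamma=[-\Omega,\ \varrho e_1]$. Therefore

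$$
a_{\rm C}=2\alpha^2\kappa^2S_0W_0,\qquad b_{\rm C}=\alpha^2\varrho^2W_0 .
$$

As $R_0\to0$, the numbers $S_0,\kappa,W_0$ tend to one, and the conventional ceiling tends to

$$
\frac1\alpha\sqrt{\frac{q}{2+\varrho^2q}} .
$$

A better sensor thus does not rescue the conventional EKF. By Corollary 2, recalibration multiplies both the ceiling and the time scale by exactly $S_0/R_0$. This factor is arbitrarily large for precise sensors, but the ceiling is finite for every $R_0>0$.

### 3.2 A partially observed system: recalibration creates overconfidence

Let $n=3$, $y=(x_1+x_1x_3,\ x_2)$, and $\theta=x_3$. In this chart, let the dynamics and measurement be linear as in (10), with

$$
F=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad H=\begin{bmatrix}1&0\end{bmatrix},\qquad Q\succ0,\qquad (Q_y)_{21}\neq0 .
$$

Then $\Gamma d=d_1e_1$. Since $Fe_1=0$, we have $a_{\rm C}=b_{\rm C}=0$. The conventional EKF is thus asymptotically optimal and correctly calibrated in $\theta$.

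On the other hand, (3) gives $A_{21}=(Q_y)_{21}\ne0$, so both entries of $G$ are nonzero. Consequently,

$$
F(I-GH)\Gamma\bar K=-G_1G_2\,e_1\neq0,
$$

and $a_{\rm R}>0$. The recalibrated filter reports a bounded limiting variance. As $t\to\infty$, the ratio of its actual limiting variance to that of the conventional EKF tends to two.

### 3.3 Range measurement on a circle: the trace test creates a drift

Let $x=(1+y)(\cos\theta,\sin\theta)\in\mathbb R^2$, $h(x)=|x|-1$, $R=1$, and

$$
y_{k+1}=\sigma w_{k,1},\qquad \theta_{k+1}=\theta_k+\sigma(w_{k,1}+w_{k,2}). \tag{20}
$$

Angles are unwrapped. Here $F=0$, $A=\bar c=1$, $S=2$, and $q=3/2$. All three rules have $a=b=0$. Without back-out, their angular errors are of order $\sqrt\sigma$ and are correctly reported.

**Theorem 4.** *For system (20), use rule (R) with the trace test. Let $\Psi$ be the standard normal distribution function. For every $T>0$, the difference $(p_k,\hat\theta_k)-(\tilde p(\sigma k),\vartheta(\sigma k))$ tends to zero in probability, uniformly for $k\le T/\sigma$. Here $\tilde p(0)=\vartheta(0)=0$ and*

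$$
\dot{\tilde p}=2-\frac12\Psi\Big(\frac{\sqrt2}{\tilde p}\Big)-\frac{3\tilde p}{\sqrt2}\,\Psi'\Big(\frac{\sqrt2}{\tilde p}\Big),\qquad
\dot\vartheta=\frac1{\sqrt2}\,\Psi'\Big(\frac{\sqrt2}{\tilde p}\Big), \tag{21}
$$

*with the right sides extended continuously to $\tilde p=0$. The function $\tilde p$ increases to a finite limit, $\vartheta(t)>0$ for $t>0$, and $\dot\vartheta$ tends to a positive constant. Meanwhile, $\max_{k\le T/\sigma}|\theta_k|=O_{\mathbb P}(\sqrt\sigma)$.*

**Proof.** The right sides of (21) are Lipschitz on $[0,\infty)$. The first equals $3/2$ at zero, tends to $-\infty$, and has derivative

$$
-\frac1{\sqrt2}\Big(3+\frac5{\tilde p^2}\Big)\Psi'\Big(\frac{\sqrt2}{\tilde p}\Big)<0 .
$$

It therefore has a unique zero $p_*$, and the claims about the solution follow. The bound on $\theta_k$ follows from Doob's inequality.

Whether or not the preceding update was withdrawn, $\hat x_k$ lies on the unit circle and $A_k=c_k=1$. By Lemma 5, we may take $\nu_k=z_k/\sigma$ to be independent $\mathcal N(0,2)$ variables. The filter and the trace test commute with rotations, so rotate $\hat x_k$ to $(1,0)$. Then

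$$
P_k=\begin{bmatrix}\sigma^2&\sigma^2\\ \sigma^2&\sigma p_k\end{bmatrix},\qquad
K_k=\frac12\begin{bmatrix}1\\1\end{bmatrix},\qquad
\hat x_k^+=\Big(1+\frac{\sigma\nu_k}2,\ \frac{\sigma\nu_k}2\Big).
$$

Suppose that $p_k\le p_*+1$ and $|\nu_k|\le\ell$. Then

$$
Dh(\hat x_k^+)=\Big(1,\ \frac{\sigma\nu_k}2\Big)+\tilde O(\sigma^2),\qquad
D\theta(\hat x_k^+)=\Big(-\frac{\sigma\nu_k}2,\ 1-\frac{\sigma\nu_k}2\Big)+\tilde O(\sigma^2).
$$

By (5), the diagonal entries of $P_k^+-P_k$ are $-\sigma^2/2$ and $-\sigma^2(1+p_k\nu_k)/2$, up to $\tilde O(\sigma^3)$. The off-diagonal entry is $\tilde O(\sigma^2)$. Hence

$$
\operatorname{tr}(P_k^+-P_k)=-\tfrac12\sigma^2(2+p_k\nu_k)+\tilde O(\sigma^3).
$$

Let $I_k$ indicate that the update is retained. Converting to the chart and predicting gives

$$
p_{k+1}=p_k+\sigma\Big[2-\frac{I_k}2(1+3p_k\nu_k)\Big]+\tilde O(\sigma^2),\qquad
\hat\theta_{k+1}=\hat\theta_k+\frac{\sigma I_k\nu_k}2+\tilde O(\sigma^2).
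$$

The indicator $I_k$ differs from $I_k'=\mathbf 1\{p_k\nu_k\ge-2\}$ only if $|2+p_k\nu_k|=\tilde O(\sigma)$. For $|\nu_k|\le\ell$, this requires $p_k\ge1/\ell$, so it has conditional probability $\tilde O(\sigma)$. Replacing $I_k$ by $I_k'$ thus changes the accumulated increments by $o_{\mathbb P}(1)$. Moreover,

$$
\mathbb E[I_k'\mid\mathcal F_{k-1}]=\Psi(\sqrt2/p_k),\qquad
\mathbb E[I_k'\nu_k\mid\mathcal F_{k-1}]=\sqrt2\,\Psi'(\sqrt2/p_k).
$$

The resulting conditional drifts are $\sigma$ times the right sides of (21). Stop when $p_k>p_*+1$. Up to that time, the martingale parts are $O_{\mathbb P}(\sqrt\sigma)$ by Doob's inequality, and Gronwall's inequality gives the stated convergence. Since $\tilde p<p_*$, the probability of stopping before $T/\sigma$ tends to zero. ∎

Numerically, $p_*\approx2.3$ and the limiting speed is about $0.23\sigma$ radians per step. The trace test rejects innovations of one sign only. The estimate therefore travels around the circle, although the true state barely moves and the reported standard deviation stays of order $\sqrt\sigma$.

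## 4 Conclusion

For small noise near an equilibrium with one unobservable coordinate and stable observable dynamics, the overconfidence of the conventional and recalibrated EKF follows one explicit differential equation. Recalibration changes two constants in that equation. It can delay the failure greatly, but for invertible dynamics it does not prevent it. Look-ahead recalibration prevents it on the time scale $1/\sigma$. The choice of back-out test also matters: the normalized test is asymptotically inactive, while the trace test can cause an error of order one. The analysis does not cover several unobservable coordinates, static landmarks, or second-order, sigma-point, and iterated filters.

## Appendix A. Supplementary proof for Theorem 1: the law of the data

Both appendices use the normalization and notation of the proof of Theorem 1.

**Lemma 5.** *The total variation distance between the laws of $(y_k,\theta_k,z_k)_{k\le N}$ under (1) and under (10) tends to zero. Paths of (1) that leave the chart are assigned an arbitrary value.*

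**Proof.** Describe a path by the standard normal vectors $\omega_1,\dots,\omega_{2N+2}$ that would generate it in (10). They represent the initial state, the measurement noises, and the process noises, in chronological order. Let $\mathcal S$ be the set where all $|\omega_i|\le\ell$ and all $|\theta_k|\le\sigma^{1/3}$. Under (10), $\mathbb P(\mathcal S)\to1$. On $\mathcal S$, stability of $F$ gives $y_k=O(\sigma\ell)$.

Fix a past that satisfies these bounds. By (2) and Taylor's theorem, model (1) generates the next vector as $\omega_i=w+\sigma\psi_i(w)$, where $w$ is standard normal. On $|w|\le2\ell$, we have $\psi_i=O(\ell^2)$ and $D\psi_i=O(\ell)$. For small $\sigma$, this map is injective on that ball, and its image contains the ball of radius $\ell$. It also maps the ball of radius $\ell/2$ into the ball of radius $\ell$.

Change variables. On $|\omega_i|\le\ell$, the contribution of $|w|\le2\ell$ to the conditional law of $\omega_i$ has density $1+\delta_i$ relative to the standard normal law, with $\delta_i=O(\sigma\ell^3)$. Set $\delta_i=0$ outside this ball, and also if the past violates the bounds. Both measures give the ball mass $1-O(e^{-\ell^2/16})$. Hence the conditional mean of $\delta_i$ under (10) is $O(e^{-\ell^2/16})$.

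Under (10), the martingale part of $\sum_i\delta_i$ has variance $O(\sigma\ell^6)$, the conditional means sum to $o(1)$, and $\sum_i\delta_i^2=O(\sigma\ell^6)$. Therefore $\prod_i(1+\delta_i)\to1$ in probability. The law under (1) dominates $\mathbf 1_{\mathcal S}\prod_i(1+\delta_i)$ times the law under (10). The total variation distance is thus at most

$$
1-\mathbb E\Big[\mathbf 1_{\mathcal S}\min\Big\{1,\prod_i(1+\delta_i)\Big\}\Big]\to0 . \qquad ∎
$$

## Appendix B. Supplementary proof for Theorem 1: one filter step

**Lemma 6.** *For each of the rules (C), (R), and (L), equations (12)–(16) hold whenever $k$ is regular and $|\nu_k|\le\ell$.*

**Proof.** Write $\zeta=\zeta_k$ and $\varepsilon=\varepsilon_k$. Subscripts $y$ and $\theta$ denote blocks. By (11) and stability of $F$, we have $m_k=O(\ell)$, $\hat y_k=\tilde O(\sigma)$, and $\hat x_k=O(\sigma^{1/3})$.

*The state update.* Let $H_k=D\bar h(\hat y_k)=H+\tilde O(\sigma)$ and $S_k=H_kA_kH_k^\top+R$. The gain in the chart and the scaled innovation are

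$$
\mathsf K=D\phi(\hat x_k)K_k=\begin{bmatrix}A_k\\c_k^\top\end{bmatrix}H_k^\top S_k^{-1},\qquad
\hat\nu=\frac{z_k-\bar h(\hat y_k)}\sigma=\nu_k-H\Delta_k+\tilde O(\sigma).
$$

Thus $\mathsf K_y=O(1)$ and $\mathsf K_\theta=O(\zeta)$. With $d=\bar K\nu_k+e_n\xi_k$,

$$
\hat x_k^+-\hat x_k=\sigma d+\sigma\zeta\,\tilde O(\sigma^{3\eta/2}),\qquad
\phi(\hat x_k^+)=\phi(\hat x_k)+\sigma\mathsf K\hat\nu+\sigma\,\tilde O(\varepsilon). \tag{22}
$$

In particular, $\hat y^+:=y(\hat x_k^+)=\tilde O(\sigma)$. Hence $f_y(\hat y^+,0)=F\hat y^++\tilde O(\sigma^2)$ and $f_\theta(\hat y^+,0)=\tilde O(\sigma^2)$. Subtracting the recursions for $m_k$ and $\mu_k$ proves (13) and (16).

*The exact covariance update in the chart.* By (2), $g=\bar g\circ y$ for a smooth map $\bar g$. Define

$$
\begin{gathered}
\Theta=D\phi(\hat x_k^+)D\phi(\hat x_k)^{-1},\qquad \mathsf L=D\phi(\hat x_k)L_k,\\
\mathsf D=\big[Dg(\hat x_k^+)-Dg(\hat x_k)\big]D\phi(\hat x_k)^{-1}=[D\bar g(\hat y^+),0]\,\Theta-[D\bar g(\hat y_k),0].
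\end{gathered}
$$

By (22), both $\Theta-I$ and $\mathsf D$ are $\tilde O(\sigma\zeta)$.

For rule (L), the matrix $\bar O=D\bar g(\hat y_k)$ is within $\tilde O(\sigma)$ of the observability matrix of $(F,H)$. It is therefore injective, with a bounded pseudoinverse. The identity $(\bar OA_k\bar O^\top)^\dagger=\bar O^{\dagger\top}A_k^{-1}\bar O^\dagger$ gives $\mathsf L_y=\bar O^\dagger$ and $\mathsf L_\theta=c_k^\top A_k^{-1}\bar O^\dagger$. For the other two rules, $\mathsf L$ is $0$ or $\mathsf K$. In every case,

$$
\mathsf L_y=O(1),\qquad \mathsf L_\theta=O(\zeta),\qquad \mathsf L_yD\bar g(\hat y_k)=\Lambda+\tilde O(\sigma^{3\eta/2}). \tag{23}
$$

Let $\mathsf P^\circ=\mathsf P_k-\sigma^2\mathsf KS_k\mathsf K^\top=(I-\mathsf K[H_k,0])\mathsf P_k$. Scaled as in (6), its blocks are

$$
A^\circ=(I-\mathsf K_yH_k)A_k,\qquad
c^\circ=(I-\mathsf K_yH_k)c_k,\qquad
p^\circ=p_k-\sigma c_k^\top H_k^\top S_k^{-1}H_kc_k .
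$$

Expanding (5) gives the exact identity

$$
\mathsf P^+:=D\phi(\hat x_k^+)P_k^+D\phi(\hat x_k^+)^\top=(I+E)\mathsf P^\circ(I+E)^\top+\sigma^2ZS_kZ^\top,
$$

where $E=\Theta-I-\Theta\mathsf L\mathsf D$ and $Z=\Theta\mathsf L\mathsf D\mathsf K$.

*Block estimates.* The $y$-rows of $\Theta\mathsf L$ are $\mathsf L_y+\tilde O(\varepsilon)$, and its $\theta$-row is $\mathsf L_\theta+\tilde O(\varepsilon)$. Therefore:

- the $y$-rows of $E$ are $\tilde O(\sigma\zeta)$, and its $\theta$-row is $\tilde O(\varepsilon)$;
- the $y$-rows of $Z$ are $\tilde O(\varepsilon)$, and its $\theta$-row is $\tilde O(\varepsilon\zeta)$.

Also $A^\circ=O(1)$, $c^\circ=O(\zeta)$, and $p^\circ=p_k+O(\varepsilon)$. Multiplying out, and using $\varepsilon^2=\sigma\varepsilon\zeta^2$, we find that the scaled blocks of $\mathsf P^+$ are

$$
\begin{aligned}
A^+&=A^\circ+\tilde O(\varepsilon),\\
c^+&=c^\circ+p_kE_{y\theta}/\sigma+\tilde O(\varepsilon\zeta),\\
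p^+&=p^\circ+2p_kE_{\theta\theta}+\sigma\,\tilde O(\varepsilon\zeta^2).
\end{aligned} \tag{24}
$$

*The last column of $E$.* By (22) and the definition of $\mathsf D$,

$$
(\Theta-I)e_n=\sigma D^2\phi(0)[e_n,d]+\sigma\zeta\,\tilde O(\sigma^{3\eta/2}),\qquad
\mathsf De_n=D\bar g(\hat y^+)\,\Theta_{y\theta}.
$$

The $y$-part of $D^2\phi(0)[e_n,d]$ is $\Gamma d$. Using (23), we obtain

$$
E_{y\theta}=\sigma(I-\Lambda)\Gamma d+\sigma\zeta\,\tilde O(\sigma^{3\eta/2}),\qquad
2p_kE_{\theta\theta}=\sigma\beta_k\nu_k+\sigma\zeta^2\,\tilde O(\sigma^{3\eta/2}), \tag{25}
$$

where

$$
\beta_k\nu_k=2p_k\big(D^2\theta(0)[e_n,d]-\mathsf L_\theta D\bar g(\hat y_k)\Gamma d\big).
$$

Since $d=(\bar K+e_nu_k^\top H^\top S^{-1})\nu_k$, this defines an $\mathcal F_{k-1}$-measurable row vector $\beta_k=O(\zeta^2)$.

*The prediction.* The chain rule and (2) give

$$
\mathsf P_{k+1}=\mathsf F\mathsf P^+\mathsf F^\top+\sigma^2\big(Q+\tilde O(\sigma)\big),\qquad
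\mathsf F=\begin{bmatrix}F+\tilde O(\sigma)&0\\ \tilde O(\sigma)&1\end{bmatrix},
$$

where the last column of $\mathsf F$ is exact. Since $c^+=\tilde O(\zeta)$,

$$
\begin{aligned}
A_{k+1}&=FA^+F^\top+Q_y+\tilde O(\sigma),\\
c_{k+1}&=Fc^++Q_{y\theta}+\tilde O(\sigma\zeta),\\
p_{k+1}&=p^++\sigma Q_\theta+\tilde O(\sigma^2\zeta).
\end{aligned}
$$

Substitute (24) and (25). The Riccati map in (3) has derivative $Y\mapsto\Phi Y\Phi^\top$ at $A$, which gives (12). Finally, use $\bar c=\Phi\bar c+Q_{y\theta}$, the definition of $q$, and the bound $\tilde O(\varepsilon+\sigma^{3\eta/2})=O(\sigma^\eta)$. These give (14) and (15). ∎
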